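# A Short Proof of the Formula for the Best Augmentation Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

When the test inputs of a linear regression problem are known, least squares can be improved by adding to the training error a term that depends on them. Cataltepe and Magdon-Ismail derived an approximate formula for the best weight of this term from formal matrix expansions. We prove an exact asymptotic version by completing a square, with no series and no derivatives. The proof locates the global minimum, allows any ratio of training to test examples, and shows when the constant in the original formula needs correcting.

## 1 Introduction

The augmented error of Cataltepe and Magdon-Ismail [1] has one free parameter $\alpha$. Their main result, Theorem 2 of [1], concerns large training and test sets with input covariance $\sigma_x^2I$. It says that the $\alpha$ with the smallest expected test error is

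$$\alpha^*\approx\frac dN\,\frac{\sigma_e^2}{\sigma_x^2\,w^Tw},\tag{1}$$

where $d$ is the input dimension, $N$ the number of training examples, $\sigma_e^2$ the noise variance and $w$ the target.

The derivation in [1] starts from a matrix formula for the expected error. It expands one inverse in powers of $\alpha$, differentiates under the expectation, and expands a second inverse in powers of $N^{-1/2}$. The discarded terms are not bounded, and only a stationary point is found. We replace these steps by one exact identity. The coefficients in the identity are read off from the variance of a sample mean. The identity also makes a separate analysis of large or negative $\alpha$ unnecessary.

We know of no earlier complete proof. The method is developed further in Cataltepe's thesis [2], whose text we have not examined. The closest later work is by Yuval and Rosset [6], who study a closely related estimator, mainly with a known input distribution. They show that its best mixing ratio lies strictly between 0 and 1, and give an explicit optimum for a different estimator that averages two solutions. Formula (1) also resembles the ridge parameter of Hoerl, Kennard and Baldwin [4]. Our ingredients are standard: the resolvent identity, truncation, and comparison of a minimizer with one trial point. The second moments we use already appear in [1].

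Section 2 fixes the model and Section 3 proves the identity. Section 4 states the main theorem and compares it with (1). Its proof is in the appendix.

## 2 Learning with Known Test Inputs

Let the columns of $X_{d\times N}$ and $Y_{d\times M}$ be the training and test inputs, drawn i.i.d. with $\langle xx^T\rangle=\sigma_x^2I$. The training outputs are $f=X^Tw+e$. The noise $e$ is independent of the inputs, with mean zero and covariance $\sigma_e^2I$. Brackets $\langle\cdot\rangle$ denote expectation, and $\langle\cdot\rangle_e$ denotes expectation over the noise alone. Put

$$S=\frac{XX^T}{N},\qquad T=\frac{YY^T}{M},\qquad D=S-T,\qquad (u,v)_T=u^TTv,\qquad |v|_T^2=(v,v)_T.$$

The **test error** of a hypothesis $v$ is $E(v)=|v-w|_T^2$. Independent noise in the test outputs would only add a constant.

The **augmented error** is $|X^Tv-f|^2/N-\alpha v^TDv$. Its stationary point, the **augmented solution** $w_\alpha$, satisfies

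$$\big((1-\alpha)S+\alpha T\big)\,w_\alpha=Xf/N.\tag{2}$$

In particular, $w_0$ is the least squares solution. To allow discrete inputs, we take the shortest solution when (2) has several, and count the error as infinite when it has none. A solution always exists for $0\le\alpha<1$, since the range of the matrix then contains that of $X$.

We want to minimize $L(\alpha)=\langle E(w_\alpha)\rangle$ over all real $\alpha$.

## 3 An Identity for the Linear Hypothesis

When $S$ is invertible, let $R=S^{-1}D=I-S^{-1}T$ and $\delta=w_0-w=S^{-1}Xe/N$.

**Theorem 1:** If $S$ is invertible and $w_\alpha$ solves (2), then

$$E(w_\alpha)=E(w_0)+2\alpha\,(\delta,Rw_0)_T+\alpha^2\Big(|R(w_\alpha+\delta)|_T^2-|R\delta|_T^2\Big).\tag{3}$$

**Proof:** Equation (2) says that $w_\alpha=w_0+\alpha Rw_\alpha$. Hence

$$E(w_\alpha)=|\delta|_T^2+2\alpha(\delta,Rw_\alpha)_T+\alpha^2|Rw_\alpha|_T^2.$$

Since $TR=T-TS^{-1}T$ is symmetric, the same substitution gives $(\delta,Rw_\alpha)_T=(\delta,Rw_0)_T+\alpha(R\delta,Rw_\alpha)_T$. Now complete the square in the coefficient of $\alpha^2$. $\square$

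The last coefficient in (3) depends on $\alpha$ only through $w_\alpha$, and any $\alpha$ with a small test error has $w_\alpha$ close to $w$. The appendix uses this to reduce the problem to minimizing a parabola.

## 4 The Best Augmentation Parameter

Let

$$K=\big\langle(xx^T/\sigma_x^2-I)^2\big\rangle,\qquad \kappa=w^TKw.$$

We assume $\sigma_e^2>0$ and $\kappa>0$. The second condition excludes only trivial cases. Indeed, $\kappa=0$ means that $x(x^Tw)=\sigma_x^2w$ almost surely. Then either $w=0$, and (1) is undefined, or $d=1$ and $x^2$ is constant, and $\alpha$ has no effect.

**Theorem 2:** Fix $w$, $\sigma_e^2$ and an input distribution with $\langle|x|^6\rangle<\infty$. Let $N,M\to\infty$ at any relative rate. Then $L$ attains its minimum over $\mathbb R$ for all large $N$ and $M$, and every minimizer satisfies $\alpha^*/a\to1$, where

$$a=\frac{\sigma_e^2}{N\sigma_x^2}\;\frac{\operatorname{tr}K}{w^TKw}\;\frac{N+2M}{N+M}.\tag{4}$$

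**Proof:** See the appendix. $\square$

The derivation in [1] takes $K$ to be a multiple of $I$. In that case the theorem reads

$$\alpha^*\sim\frac dN\,\frac{\sigma_e^2}{\sigma_x^2\,w^Tw}\;\frac{N+2M}{N+M}.\tag{5}$$

This is exactly the expression reached in the appendix of [1], where the last factor is then replaced by 1. We can therefore say precisely in what sense (1) holds:

- If $K$ is a multiple of $I$, the ratio of $\alpha^*$ to the right side of (1) is asymptotically between 1 and 2. It tends to 1 if and only if $M/N\to0$. For $M=N$ it tends to $3/2$.
- For independent centered coordinates with standardized fourth moments $\mu_i$, we have $K=\operatorname{diag}(\mu_i+d-2)$. So (5) holds for i.i.d. centered coordinates, while unequal $\mu_i$ require (4).
- In all cases $\alpha^*$ is eventually positive, has order $1/N$, and to leading order is inversely proportional to the signal-to-noise ratio.

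### 4.1 The Moment Condition

No moment condition is stated in [1], but the terms discarded there include cubic ones in $S$ and $T$, and these involve sixth moments of the inputs. The next result shows that no lower moment suffices. It is not used in the proof of Theorem 2.

**Theorem 3:** Let $d=1$, $\sigma_x=1$, $|x|\ge\frac12$, $\langle x^4\rangle<\infty$ and $\langle x^6\rangle=\infty$. For each $M$ and all sufficiently large $N$, no minimizer of $L$ lies in $[\frac1{MN},\frac MN]$. Hence (1) fails even in order of magnitude when $N$ grows fast enough relative to $M$.

**Proof:** Fix $M$, let $N>M$, and take any $\alpha=\alpha_N$ in the interval. Then $\alpha R<1$ and

$$\langle E(w_\alpha)\rangle_e=\frac{T}{(1-\alpha R)^2}\Big(\alpha^2R^2w^2+\frac{\sigma_e^2}{NS}\Big).$$

Using $(1-\alpha R)^{-2}\ge1+2\alpha R$, $R\ge-T/S$ and $S\ge\frac14$, we get

$$\frac{L(\alpha)-L(0)}{\alpha^2}\ge w^2\Big\langle\frac{TR^2}{(1-\alpha R)^2}\Big\rangle-32M\sigma_e^2\langle T^2\rangle.$$

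As $N\to\infty$, the first integrand tends almost surely to $T(1-T)^2$, which has infinite mean. By Fatou's lemma, $L(\alpha)>L(0)$ for large $N$. $\square$

## 5 Conclusions

The best augmentation parameter follows from using the normal equation twice and completing a square. This confirms the scaling found in [1] and gives the exact constant. The dimension is fixed throughout, and we have not treated $d$ growing with $N$.

## Appendix

**Proof of Theorem 2:** Replacing $x$ by $x/\sigma_x$ and $w$ by $\sigma_xw$, we may assume $\sigma_x=1$. Write

$$s=\frac{\sigma_e^2}{N},\qquad h=\frac1N+\frac1M,\qquad U=S-I,\qquad \varepsilon=\|S-I\|+\|T-I\|,$$

with operator norms. Constants in $O(\cdot)$ are nonrandom and independent of $N$, $M$ and $\alpha$. Since $S$ and $T$ are independent sample means,

$$\langle D\rangle=0,\qquad\langle D^2\rangle=hK,\qquad\langle UD\rangle=K/N,\qquad\langle\varepsilon^3\rangle=O(h^{3/2}).\tag{6}$$

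The last bound is the Marcinkiewicz–Zygmund inequality [5], applied to each entry: a mean of $n$ i.i.d. centered variables with finite third absolute moment has third absolute moment $O(n^{-3/2})$.

Let $\Omega$ be the event $S\succeq I/2$, and write $\langle Z\rangle_\Omega=\langle Z1_\Omega\rangle$. Choose $b$ with $\langle xx^T1_{|x|\le b}\rangle\succeq\frac34I$. Then $\Omega$ holds whenever every entry of the training average of $xx^T1_{|x|\le b}$ is within $1/(4d)$ of its mean. Hoeffding's inequality [3] gives $P(\Omega^c)\le2d^2e^{-N/(32d^2b^4)}$. So, by Hölder's inequality,

$$\langle(1+\varepsilon^2)1_{\Omega^c}\rangle\ \text{ is exponentially small in }N.\tag{7}$$

On $\Omega$ we have $R=O(\varepsilon)$, and $SR=D$ gives $R=D-UR=D+O(\varepsilon^2)$.

*Step 1: averaging the identity.* Given the inputs, $\delta$ has mean zero and covariance $sS^{-1}$. Thus $\langle(\delta,Rw_0)_T\rangle_e=s\operatorname{tr}(S^{-1}TR)=-s\operatorname{tr}(R^2-R)$. On $\Omega$,

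$$R^2-R=(R+U)R-D=D^2+UD-D+O(\varepsilon^3).$$

By (6) and (7), $s\langle\operatorname{tr}(R^2-R)\rangle_\Omega\sim s(h+1/N)\operatorname{tr}K=ah\kappa$. Also $\langle|R\delta|_T^2\rangle_\Omega=O(s\langle\varepsilon^2+\varepsilon^3\rangle)=o(h)$. So whenever $L(\alpha)<\infty$, identity (3) gives

$$\langle E(w_\alpha)\rangle_\Omega=\ell-2\alpha ah\kappa\,(1+o(1))+\alpha^2\big(q(\alpha)-o(h)\big),\tag{8}$$

where the $o(\cdot)$ terms do not depend on $\alpha$, and

$$q(\alpha)=\big\langle|R(w_\alpha+\delta)|_T^2\big\rangle_\Omega,\qquad \ell=\langle E(w_0)\rangle_\Omega=s\langle\operatorname{tr}S^{-1}\rangle_\Omega\le2ds.$$

*Step 2: an upper bound at $a$.* Since $a$ has order $1/N$, we may assume $a\le\frac14$. On $\Omega$, the matrix $A=(1-a)S+aT$ satisfies $\|A^{-1}\|\le4$ and $\|A-I\|\le\varepsilon$, so $A^{-1}TA^{-1}=I+O(\varepsilon)$. By (2), $Rw_a=(w_a-w_0)/a=A^{-1}Dw_0$. Therefore $R(w_a+\delta)=A^{-1}Dw+(A^{-1}D+R)\delta$, and

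$$q(a)=\big\langle|Dw|^2+O(\varepsilon^3+s\varepsilon^2)\big\rangle_\Omega\le h\kappa+o(h).$$

Off $\Omega$ a crude bound suffices. For $0<\alpha\le\frac12$, multiply (2) by $w_\alpha^T$ and put $g=X^Tw_\alpha$. This gives $\alpha N|w_\alpha|_T^2=g^Tf-(1-\alpha)|g|^2\le|f|^2/2$, so

$$E(w_\alpha)\le\frac{|f|^2}{\alpha N}+2|w|_T^2.\tag{9}$$

Thus $\langle E(w_a)\rangle_e=O(N(1+\varepsilon))$. By (7), the contribution of $\Omega^c$ to $L(a)$ is exponentially small in $N$, and hence is $o(a^2h)$. With (8) we obtain

$$L(a)\le\ell-a^2h\kappa\,(1-o(1)).\tag{10}$$

*Step 3: a lower bound for every competitor.* Let $\alpha=\alpha_{N,M}$ be any real numbers with $L(\alpha)\le L(a)$. Then $L(\alpha)\to0$ by (10). Since $T\to I$ in probability, it follows that $w_\alpha\to w$ in probability. Also $\delta\to0$ in probability, because $\langle|\delta|^2\rangle_\Omega\le2ds$.

So if $\gamma\le\frac12$ tends to zero slowly enough, the event

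$$F=\{\varepsilon\le\gamma,\ |w_\alpha+\delta-w|\le\gamma\}\subset\Omega$$

has probability tending to 1. On $F$ we have $|R(w_\alpha+\delta)|_T^2=|Dw|^2+O(\gamma\varepsilon^2)$. Hölder's inequality gives $\langle|Dw|^21_{F^c}\rangle\le|w|^2\langle\varepsilon^3\rangle^{2/3}P(F^c)^{1/3}=o(h)$. Hence $q(\alpha)\ge h\kappa-o(h)$.

Put $t=\alpha/a$. Since $\langle E(w_\alpha)\rangle_\Omega\le L(\alpha)\le L(a)$, relations (8) and (10) yield

$$(1-o(1))\,t^2-2(1+o(1))\,t\le-1+o(1).$$

That is, $(t-1)^2\le o(1)(1+t^2)$, which forces $t\to1$.

In particular, for large $N$ and $M$, every $\alpha$ with $L(\alpha)\le L(a)$ lies in $[a/2,2a]$. On this interval the matrix in (2) has the fixed kernel $\ker S\cap\ker T$, so $w_\alpha$ is continuous in $\alpha$. By (9) and dominated convergence, so is $L$. A global minimizer therefore exists, and every global minimizer satisfies $\alpha^*/a\to1$. $\square$
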